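# The Price of Oblivious Sketching under Equality Constraints: Tight Regret Bounds for Separable Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods for online convex optimization become cheaper when the Newton system is sketched. Lupien et al. recently proposed such a method, `OSNR`, and an extension to linear equality constraints, `OSNR-EC`. We determine what the constraints cost when the losses are separable quadratics and the sketches are oblivious, i.e., drawn independently of the losses. The answer is governed by $\pi_\tau$, the largest probability with which a random $\tau$-dimensional subspace can be made to contain each circuit of the constraint matrix. Suppose that the Hessian and the feasible set are constant in time and that gradients are seen only through oblivious sketches. In the worst case over losses and horizons, the best algorithm then has between $1/(12\pi_\tau^2)$ and $4/\pi_\tau^2$ times the regret of the full Newton method. For $k$ constraints in general position on $n$ variables, we prove that $\pi_\tau=\binom{\tau+k}{k+1}/\binom{n}{k+1}$, compared with $\tau/n$ without constraints. We close with two examples. For economic dispatch, the regret ratio of `OSNR-EC` is unbounded when it uses the Householder null-space basis. For linearized power flow on a square grid with a generator at every bus, $\pi_\tau$ is exponentially small in the number of buses at every fixed sketch percentage below 100%.

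## 1 Introduction

In online convex optimization (OCO), each decision is made before its loss is known, and little time is available between rounds. Newton-type updates are attractive because they adapt to the curvature of the loss, but each one requires a linear solve.

The online sketched Newton-Raphson method (`OSNR`) of Lupien, Pun, Diouane, Shames, and Lesage-Landry [1] keeps only $\tau$ randomly chosen equations of the Newton system. Its extension `OSNR-EC` addresses

$$\min_{x_t\in\mathbb R^n}\ g_t(x_t)\quad\text{s.t.}\quad Ax_t=b_t \tag{1}$$

by sampling $\tau$ columns of an orthonormal basis of $\ker A$. Let $x_t^*$ solve (1), and let $x_0^*=0$. The dynamic regret, the tracking error, and the cumulative variation are

$$\mathrm R(T)=\sum_{t=1}^T\big(g_t(x_t)-g_t(x_t^*)\big),\qquad \mathrm{Err}(T)=\sum_{t=1}^T\|x_t-x_t^*\|,\qquad V_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|.$$

For both methods, the proofs in [1] give $\mathbb E[\mathrm{Err}(T)]=\mathcal O(V_T/\mu)$ from the starting point $0$, where $\mu$ is a quasar-convexity constant. Multiplying by a Lipschitz constant then bounds the regret. The proof of [1, Lemma 3] passes the quasar-convexity condition from the unconstrained problem to the reduced one, which suggests that the constraints are free.

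We show that the constant is not inherited, and we determine how much of it any oblivious sketch can recover. We work with separable quadratic losses, such as the generation costs in [1]. Without constraints, these have $\mu=\tau/n$ however unequal their curvatures are. With constraints, we obtain the following results, all in the worst case over the curvatures.

- The rate of a sketch is governed by the smallest probability with which it contains a circuit of $A$. This probability is exactly the rate of the subspace Newton step, and it bounds $\mu$ from above (Theorem 1).
- Let $\pi_\tau$ be the best value of this probability. For a constant Hessian and feasible set, the minimax ratio between sketched and full Newton regret is $\Theta(\pi_\tau^{-2})$, with absolute constants, for every $A$ (Theorems 2 and 3). The lower bound allows unlimited memory and computation, provided that gradients are seen only through oblivious sketches.
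- Matrices in general position have the smallest $\pi_\tau$, and we compute its value (Theorem 4).
- Sampling from an orthonormal basis is asymptotically suboptimal at a fixed sketch percentage, already for one constraint (Theorem 5). On a square power grid, every oblivious sketch of a fixed percentage is exponentially slow (Theorem 6).

Quadratics are not globally Lipschitz. Our lower bounds therefore concern the tracking error and the regret relative to full Newton, rather than the regret divided by a Lipschitz constant.

*Related work.* The sketched Newton-Raphson step is due to [2] and extends sketch-and-project [3]; see [4] for sharp unconstrained rates. The subspace Newton step is studied in [5], and the unsketched method for (1) in [6]. Under $k$ coupling constraints, Necoara and Patrascu [7] update $k+1$ random coordinates and obtain an upper bound that is exponential in $k$. Reddi et al. [8] avoid this dependence when every block of $A$ has full row rank. The closest work is that of Necoara and Takáč [9], who allow general sketches, give conditions for convergence, and express the rate through an expected projection. We evaluate the worst case of such a rate, optimize it over all sketch distributions, and prove a matching bound for arbitrary update rules. The lower bounds of [10] for tracking and of [11] for affinely constrained block methods concern first-order methods under span restrictions.

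Several of our tools are classical. Lemma 1 is a volume-sampling identity in the line of [12], and its proof is the reverse iterative sampling of [13]. The polynomials in Theorem 4 are those of Chung and Yao [14]. Theorem 5 is related to the study of sparse orthogonal null bases [15, 16], although the quantity bounded here is different. Theorem 6 adapts a counting argument of Odlyzko [17].

Section 2 gives the setting. Section 3 analyzes one step, and Section 4 proves the regret bounds. Section 5 treats the examples, and Section 6 concludes.

## 2 Background

### 2.1 Definitions

Let $A\in\mathbb R^{k\times n}$ have rank $k$. Write $\mathcal K=\ker A$ and $d=n-k$, and let $\Pi$ be the orthogonal projector onto $\mathcal K$. Throughout, $1\le\tau<d$. The *sketch percentage* is $\rho=\tau/d$.

A *circuit* is a nonzero vector of $\mathcal K$ with minimal support. Any vector of $\mathcal K$ supported within the support of a circuit is a multiple of that circuit. Let $\mathcal C$ be the finite set that contains one unit-norm circuit for each minimal support, and let

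$$\chi=\max\{1/|c_j| : c\in\mathcal C,\ c_j\ne0\}.$$

We write $\mathcal S$ for the range of a sketch matrix $S\in\mathbb R^{n\times\tau}$. A *sketch law* $\mathbb D$ is a distribution of such matrices with $\mathcal S\subseteq\mathcal K$. Define

$$p(\mathbb D)=\min_{c\in\mathcal C}\mathbb P(c\in\mathcal S),\qquad \pi_\tau=\max_{\mathbb D}p(\mathbb D).$$

Only the circuits contained in $\mathcal S$ matter, so $\pi_\tau$ is the value of a finite matrix game, and it is positive. By the minimax theorem, there is a distribution $\lambda$ on $\mathcal C$ such that

$$\lambda(\mathcal C')\le\pi_\tau\quad\text{for every }\mathcal C'\subseteq\mathcal C\text{ of rank at most }\tau. \tag{2}$$

### 2.2 Assumptions

The losses and constraints are fixed before any sketch is drawn.

**Assumption A.** The losses are $g_t(x)=\frac12x^\top H_tx-q_t^\top x$, where $H_t$ is diagonal and positive definite.

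**Assumption B.** We have $H_t=H$ and $b_t=0$ for all $t$.

Under both assumptions, the full Newton method started at $0$ plays $x_t=x_{t-1}^*$. With $\|v\|_H^2=v^\top Hv$, its regret is

$$\mathrm R_{\rm full}(T)=\frac12\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|_H^2 .$$

## 3 The Constrained Sketched Step

Fix one loss $g$ with Hessian $H$ and a feasible point $x$. For $\mathcal S\subseteq\mathcal K$, we consider the Newton-Raphson step and the subspace Newton step:

$$x^+=x-\Pi HS(S^\top H\Pi HS)^\dagger S^\top\nabla g(x), \tag{NR}$$

$$x^+=x-S(S^\top HS)^\dagger S^\top\nabla g(x). \tag{SN}$$

When $S$ consists of $\tau$ distinct, uniformly chosen columns of an orthonormal basis $M$ of $\mathcal K$, (NR) is the step of `OSNR-EC`. We denote this sketch law by $\mathbb D_M$.

Let $\delta=x-x^*\in\mathcal K$, so that $S^\top\nabla g(x)=S^\top H\delta$. Step (NR) replaces $\delta$ by $\delta-Q_{\mathcal S}\delta$, where $Q_{\mathcal S}$ is the orthogonal projector onto $\Pi H\mathcal S$. Step (SN) replaces it by $\delta-P_{\mathcal S}\delta$, where $P_{\mathcal S}$ is the $H$-orthogonal projector onto $\mathcal S$. The two rates are

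$$\mu_{\rm NR}(H,\mathbb D)=\min_{0\ne\delta\in\mathcal K}\frac{\mathbb E\|Q_{\mathcal S}\delta\|^2}{\|\delta\|^2},\qquad \mu_{\rm SN}(H,\mathbb D)=\min_{0\ne\delta\in\mathcal K}\frac{\mathbb E\|P_{\mathcal S}\delta\|_H^2}{\|\delta\|_H^2}.$$

For the reduced gradient, [1, Assumption 2] reads $\mathbb E\|Q_{\mathcal S}\delta\|^2\ge\mu\|\delta\|^2$. Its best constant is therefore $\mu_{\rm NR}(H,\mathbb D_M)$.

We first decompose the full Newton step over circuits. Write $P_c=cc^\top H/(c^\top Hc)$.

**Lemma 1.** For every positive diagonal $H$, there are weights $w_c\ge0$ such that $\sum_{c\in\mathcal C}w_cP_c=P_{\mathcal K}$.

*Proof.* Rescaling by $H^{1/2}$ preserves supports, so we may take $H=I$. Consider a subspace $\mathcal L=\{x\in\mathcal K:x_J=0\}$ of dimension $r\ge2$, with projector $P$. If $P_{ii}>0$, then $\mathcal L\cap\{x_i=0\}$ has dimension $r-1$ and projector $P^{(i)}=P-Pe_ie_i^\top P/P_{ii}$. Hence

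$$\sum_{i:\,P_{ii}>0}\frac{P_{ii}}rP^{(i)}=\frac{r-1}rP. \tag{3}$$

Starting from $\mathcal K$, apply (3) until the dimension is one. A one-dimensional subspace of this form is spanned by a circuit. $\square$

Next, we build curvatures that hide one circuit. For $c\in\mathcal C$ and $\kappa\ge1$, let $H_{c,\kappa}$ be diagonal, with entries $1$ on $\operatorname{supp}c$ and $\kappa$ elsewhere. Let $\sigma_c$ be the least norm, outside $\operatorname{supp}c$, of a unit vector in $\mathcal K\cap c^\perp$. Because $c$ is a circuit, $\sigma_c>0$. The reduced Hessian $G=\Pi H_{c,\kappa}|_{\mathcal K}$ is symmetric and satisfies

$$Gc=c,\qquad G\succeq\kappa\sigma_c^2I\ \text{ on the invariant subspace }\mathcal K\cap c^\perp. \tag{4}$$

**Lemma 2.** Let $H=H_{c,\kappa}$, $\mathcal S\subseteq\mathcal K$, and $\operatorname{dist}(c,\mathcal S)\ge\epsilon>0$. Then

$$\|Q_{\mathcal S}c\|\le\frac1{\epsilon\kappa\sigma_c^2},\qquad \|P_{\mathcal S}c\|_H^2\le\frac1{\epsilon^2\kappa\sigma_c^2}.$$

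*Proof.* Write a nonzero $s\in\mathcal S$ as $\alpha c+s_\perp$ with $s_\perp\perp c$. Then $\|s_\perp\|/\|s\|=\operatorname{dist}(c,\mathbb Rs)\ge\epsilon$, so $|c^\top Gs|=|\alpha|\le\|s_\perp\|/\epsilon$. By (4), $\|Gs\|\ge\kappa\sigma_c^2\|s_\perp\|$ and $s^\top Gs\ge\kappa\sigma_c^2\|s_\perp\|^2$. The two quantities to be bounded are the suprema over $s$ of $|c^\top Gs|/\|Gs\|$ and $(c^\top Gs)^2/(s^\top Gs)$. $\square$

**Theorem 1.** For every $A$ and every sketch law $\mathbb D$, with infima taken over positive diagonal $H$,

$$\inf_H\mu_{\rm SN}(H,\mathbb D)=p(\mathbb D),\qquad \frac{p(\mathbb D)}{d\chi^2}\le\inf_H\mu_{\rm NR}(H,\mathbb D)\le p(\mathbb D).$$

*Proof.* Write $p=p(\mathbb D)$ and $p_c=\mathbb P(c\in\mathcal S)$.

For the upper bounds, choose $c$ with $p_c=p$, and take $\delta=c$ and $H=H_{c,\kappa}$. Both squared projections are at most $\|c\|^2=\|c\|_H^2=1$. By Lemma 2, they tend to zero as $\kappa\to\infty$ whenever $c\notin\mathcal S$. Dominated convergence shows that both infima are at most $p$.

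Now fix any $H$ and $\delta\in\mathcal K$. If $c\in\mathcal S$, then $P_cP_{\mathcal S}=P_c$. Lemma 1 gives

$$\|P_{\mathcal S}\delta\|_H^2=\sum_cw_c\|P_cP_{\mathcal S}\delta\|_H^2\ge\sum_{c\in\mathcal S}w_c\|P_c\delta\|_H^2 .$$

The right-hand side has expectation at least $p\|\delta\|_H^2$, so $\mu_{\rm SN}\ge p$.

For (NR), suppose $p>0$ and set

$$y=\sum_{c\in\mathcal S}\frac p{p_c}\,w_c\,\frac{c^\top\delta}{c^\top Hc}\,Hc,\qquad \omega_{cj}=\frac{w_cH_{jj}c_j^2}{c^\top Hc}.$$

Lemma 1 gives $\mathbb E[y^\top\delta]=p\|\delta\|^2$. Since $\Pi y\in\Pi H\mathcal S$, we also have $y^\top\delta\le\|y\|\|Q_{\mathcal S}\delta\|$.

The matrix $P_{\mathcal K}$ is diagonally similar to an orthogonal projector of rank $d$. Thus $\sum_c\omega_{cj}=(P_{\mathcal K})_{jj}\le1$ and $\sum_{c,j}\omega_{cj}=d$. Moreover,

$$|y_j|\le\chi\|\delta\|\sum_{c\in\mathcal S}\frac p{p_c}\omega_{cj}.$$

The last sum lies in $[0,1]$ and so dominates its own square. Hence $\mathbb E\|y\|^2\le pd\chi^2\|\delta\|^2$. The Cauchy-Schwarz inequality yields $\mathbb E\|Q_{\mathcal S}\delta\|^2\ge p\|\delta\|^2/(d\chi^2)$. $\square$

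The loss in rate comes from obliviousness. If the sketch may depend on $H$, one can choose $i$ with probability $P_{ii}/r$ in (3) and stop at dimension $\tau$. This volume sampling gives $\mathbb E[P_{\mathcal S}]=(\tau/d)P_{\mathcal K}$, and hence $\mu_{\rm SN}=\tau/d$. Its probabilities, however, are read from the projector of the full Newton system.

## 4 Algorithms and Lower Bounds

### 4.1 Online optimization with circuit-covering sketches

The following method is `OSNR-EC` with the sketch law and the step left as inputs.

> **Algorithm 1.** Receive a sketch law $\mathbb D$ and set $x_1=0$. For $t=1,\dots,T$:
> 1. Play $x_t$.
> 2. Project $x_t$ orthogonally onto $\{x:Ax=b_t\}$.
> 3. Draw an independent sketch $S_t\sim\mathbb D$.
> 4. Obtain $x_{t+1}$ by applying (SN) or (NR) for $g_t$ at the projected point.

**Theorem 2.** Let $p=p(\mathbb D)>0$.

(i) Under Assumptions A and B, Algorithm 1 with (SN) satisfies $\mathbb E[\mathrm R(T)]\le4p^{-2}\,\mathrm R_{\rm full}(T)$.

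(ii) Under Assumption A alone, Algorithm 1 with (NR) satisfies $\mathbb E[\mathrm{Err}(T)]\le2d\chi^2p^{-1}V_T$.

*Proof.* For (i), let $a_t=(\mathbb E\|x_t-x_t^*\|_H^2)^{1/2}$, $a_0=0$, and $v_t=\|x_t^*-x_{t-1}^*\|_H$. Theorem 1 and the triangle inequality give $a_t\le\sqrt{1-p}\,a_{t-1}+v_t$. Take $\ell_2$ norms over $t\le T$ and use $1-\sqrt{1-p}\ge p/2$. This gives $\sum_ta_t^2\le4p^{-2}\sum_tv_t^2$.

For (ii), we argue as in [1]. The projection does not increase the distance to $x_t^*$. The same recursion therefore holds in the Euclidean norm, with $p/(d\chi^2)$ in place of $p$. Sum it over $t$. $\square$

### 4.2 A lower bound for all oblivious sketches

An *oblivious-sketch algorithm* has a random seed, independent of the losses, that determines $S_1,S_2,\ldots\in\mathbb R^{n\times\tau}$. The sketches may be dependent across rounds, and their columns need not lie in $\mathcal K$. The decision $x_t\in\mathcal K$ is any measurable function of the seed, of $H$, and of the observations $S_u^\top\nabla g_u(x_u)$ for $u<t$. Under Assumption B, this class includes Algorithm 1, cyclic and reshuffled sketches, and methods that store every observation.

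**Theorem 3.** For every $A$ and $\tau$, there is a $\kappa$ with the following property. Take any oblivious-sketch algorithm and any positive multiple $T$ of $\lfloor1/\pi_\tau\rfloor$. Then each of the inequalities

$$\mathbb E[\mathrm R(T)]\ge\frac{\mathrm R_{\rm full}(T)}{12\pi_\tau^2},\qquad \mathbb E[\mathrm{Err}(T)]\ge\frac{V_T}{6\pi_\tau}$$

holds for some loss sequence that satisfies Assumptions A and B, has curvatures in $\{1,\kappa\}$, and has $V_T\ge T$.

If every $S_t$ has the same sketch law $\mathbb D$, then $\pi_\tau$ may be replaced throughout by any $p'\in(p(\mathbb D),1]$. In that case $\kappa$ also depends on $\mathbb D$ and $p'$.

*Proof.* The optimum will drift along a hidden circuit. Very small movements in the high-curvature directions will mask this drift from every sketch that misses the circuit.

*Choice of the circuit.* Let $\sigma_0>0$ be the least singular value among all matrices formed by $\tau+1$ independent circuits. Such matrices exist because the circuits span $\mathcal K$, by Lemma 1. Put $\epsilon=\sigma_0/\sqrt{\tau+1}$, and say that round $u$ *exposes* $c$ if $\operatorname{dist}(c,\mathcal S_u)<\epsilon$.

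The circuits exposed in one round have rank at most $\tau$. Otherwise, projecting $\tau+1$ independent ones onto $\mathcal S_u$ would lower their rank by a perturbation of norm below $\sigma_0$. Draw $c\sim\lambda$ independently of the seed, and let $W=\lfloor1/\pi_\tau\rfloor$. By (2),

$$\mathbb P(\text{round }u\text{ exposes }c)\le1/W\quad\text{for all }u. \tag{5}$$

*The losses.* Divide time into epochs of $W$ rounds, and give each epoch an independent uniform sign $\xi$. Set $z_0=0$ and $z_t=z_{t-1}+\xi$, using the sign of the current epoch. Let

$$H=H_{c,\kappa},\qquad q_t=z_tc+\zeta_t,$$

where, given $c$, the $\zeta_t\sim\mathcal N(0,\nu^2(I-cc^\top))$ are independent of each other and of the signs. By (4),

$$x_t^*=z_tc+\eta_t,\qquad \eta_t=G^{-1}\Pi\zeta_t\in c^\perp,\qquad \mathbb E\|\eta_t\|_H^2\le\gamma:=\frac{\nu^2d}{\kappa\min_{c'}\sigma_{c'}^2}.$$

Since $Hc=c$ and $H\succeq I$, we always have $V_T\ge T$, and

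$$\mathbb E[\mathrm R_{\rm full}(T)]\le\tfrac T2(1+2\gamma),\qquad \mathbb E[V_T]\le T(1+2\gamma). \tag{6}$$

Also, $\|x_t-x_t^*\|_H\ge\|x_t-x_t^*\|\ge|c^\top x_t-z_t|$.

*The observations.* Consider the $j$th round $t=t_0+j$ of an epoch. Condition on $c$, on the seed, and on the losses up to $t_0$. By (5), with probability at least $(W+1-j)/W$, none of the rounds $t_0+1,\dots,t-1$ exposes $c$. Suppose that this is the case.

The observation in such a round $u$ is equivalent to $S_u^\top q_u$, since $H$ and $x_u$ are known. Let $y_u$ be the projection of $c$ onto $\mathcal S_u^\perp$, divided by its squared norm. Then $c^\top y_u=1$ and $\|y_u\|\le1/\epsilon$. The vector $v_u=c-y_u$ therefore lies in $c^\perp$, has norm at most $1/\epsilon$, and satisfies

$$S_u^\top q_u=S_u^\top(z_uv_u+\zeta_u).$$

Under the two values of $\xi$, the means of the stacked Gaussian vector $(z_uv_u+\zeta_u)_{t_0<u<t}$ are at distance at most $2W^{3/2}/\epsilon$. By Pinsker's inequality, the two laws of $x_t$ are within total variation distance $\beta:=W^{3/2}/(\epsilon\nu)$.

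The two values of $z_t$ are $z_{t_0}\pm j$. For every real $e$ and $a\in\{1,2\}$, we have $|e-j|^a+|e+j|^a\ge2j^a$. Integrate this over the common part of the two laws, as in Le Cam's two-point method. Removing the conditioning gives, for $\beta<1$,

$$\mathbb E|c^\top x_t-z_t|^a\ge(1-\beta)\,j^a\,\frac{W+1-j}W .$$

*Summation.* Summing over $j$ and over the $T/W$ epochs yields

$$\mathbb E[\mathrm R(T)]\ge\frac T2(1-\beta)\frac{(W+1)^2(W+2)}{12W},\qquad \mathbb E[\mathrm{Err}(T)]\ge T(1-\beta)\frac{(W+1)(W+2)}{6W}.$$

Choose $\nu$, and then $\kappa$, so large that $(1-\beta)(W+2)/W\ge1+2\gamma$. Neither choice depends on the algorithm or on $T$. By (6) and $W+1>1/\pi_\tau$, both claimed inequalities hold on average over the losses. Each therefore holds for some realization.

For the last statement, take a fixed $c$ that attains $p(\mathbb D)$. Choose $\epsilon>0$ with $\mathbb P(\operatorname{dist}(c,\mathcal S)<\epsilon)\le p'$. Then (5) holds with $W=\lfloor1/p'\rfloor$, and the rest of the proof is unchanged. $\square$

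Theorems 2(i) and 3 determine the minimax regret ratio within a factor of $48$. In particular, momentum and memory cannot improve its order.

### 4.3 Constraints in general position

The matrix $A$ is in *general position* if every $k$ of its columns are independent.

**Theorem 4.** For every $A\in\mathbb R^{k\times n}$ of rank $k$,

$$\pi_\tau\ \ge\ \binom{\tau+k}{k+1}\Big/\binom n{k+1}=\prod_{j=0}^k\frac{\tau+j}{d+j},$$

with equality if $A$ is in general position.

*Proof.* Suppose first that $A$ is in general position. The supports of its circuits are then exactly the $(k+1)$-subsets of the coordinates. Draw a uniform set $\mathcal B$ of $\tau+k$ coordinates, and let $\mathcal S_{\mathcal B}=\{x\in\mathcal K:\operatorname{supp}x\subseteq\mathcal B\}$. This subspace has dimension $\tau$ and contains each circuit with the stated probability.

Conversely, let $\mathcal S$ be any subspace of dimension at most $\tau$. The polynomial $\prod_{i\in\operatorname{supp}c}x_i$ is nonzero at $c$ and vanishes at every other member of $\mathcal C$. The polynomials of the circuits in $\mathcal S$ thus remain linearly independent when restricted to $\mathcal S$. They are homogeneous of degree $k+1$ in at most $\tau$ variables, so there are at most $\binom{\tau+k}{k+1}$ of them. Averaging over the $\binom n{k+1}$ circuits proves equality.

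For arbitrary $A$, take matrices $A_l\to A$ in general position. Along a subsequence, the subspaces $\mathcal S_{\mathcal B}(A_l)$ converge for every $\mathcal B$ to $\tau$-dimensional subspaces $\mathcal S_{\mathcal B}\subseteq\mathcal K$.

Given $c\in\mathcal C$, extend its support to a set $F$ of $k+1$ columns of rank $k$. The only vectors of $\mathcal K$ supported in $F$ are the multiples of $c$. Hence the unit circuits of $A_l$ supported on $F$ can accumulate only at $\pm c$. It follows that $c\in\mathcal S_{\mathcal B}$ whenever $F\subseteq\mathcal B$, and a uniform $\mathcal B$ again gives the stated probability. $\square$

For fixed $k$ and $\rho$ and large $n$, the minimax regret ratio in general position is $\Theta(\rho^{-2(k+1)})$. Each constraint costs as much as the sketching itself did without constraints. When $k$ and $d$ are both proportional to $n$, the ratio is exponential in $n$ for every fixed $\rho<1$.

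## 5 Examples

### 5.1 Economic dispatch

Take the single balance constraint $A=\mathbf 1^\top$, with $n\ge3$. The circuits are proportional to the transfers $e_i-e_j$, and Theorem 4 gives $\pi_\tau=\tau(\tau+1)/(n(n-1))$. We compare this optimum with the sketches available to `OSNR-EC`.

For an orthonormal basis $M\in\mathbb R^{n\times d}$ of $\mathbf 1^\perp$, let $\ell(M)$ be the largest number of positions in which two of its rows differ.

**Theorem 5.** Let $A=\mathbf 1^\top$. Every orthonormal basis $M$ satisfies

$$p(\mathbb D_M)=\binom\tau{\ell(M)}\Big/\binom d{\ell(M)}\le\rho^{\ell(M)},\qquad \ell(M)\ge\tfrac14\log_2n .$$

A Haar basis has $\ell(M)\le2\lceil\log_2n\rceil$. The basis from the Householder QR factorization of $\mathbf 1$ has $\ell(M)=d$, and hence $p(\mathbb D_M)=0$ for every $\tau<d$.

*Proof.* Let $u_1,\dots,u_n$ be the rows of $M$, and write $\ell=\ell(M)$. The coordinates of $e_i-e_j$ in this basis are $u_i-u_j$. The circuit lies in the sketch exactly when all its nonzero coordinates are sampled, which gives the formula for $p$.

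Put $v_i=u_i-u_n$ and $J=\operatorname{supp}u_n$. Since $\sum_iu_i=0$ and $\sum_iu_iu_i^\top=I$,

$$\sum_iv_iv_i^\top=I+nu_nu_n^\top .$$

The right-hand side is nonzero throughout $J\times J$, while each $v_i$ has at most $\ell$ nonzero entries. Thus $|J|\le\ell\sqrt n$.

Outside $J$, the row $u_i$ equals $v_i$. Give each position outside $J$ an independent uniform sign, and keep the rows whose nonzero entries there all match these signs. On average, at least $n2^{-\ell}$ rows are kept.

Distinct rows have inner product $-1/n$, and the positions outside $J$ contribute nonnegatively for two kept rows. The restrictions of the kept rows to $J$ therefore have pairwise negative inner products. At most $|J|+1$ vectors in $\mathbb R^J$ have this property. Hence

$$n\le2^\ell(\ell\sqrt n+1)\le4^\ell\sqrt n,$$

which gives $\ell\ge\frac14\log_2n$.

For the Haar basis, take a balanced binary tree with $n$ leaves. Each internal node contributes a unit zero-sum vector that is supported on its leaves and is constant on the leaves of each child. These vectors are orthonormal, and each row has at most $\lceil\log_2n\rceil$ nonzero entries.

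The Householder basis consists of the last $n-1$ columns of $I-ww^\top/(n+\sqrt n)$, where $w=\mathbf 1+\sqrt n\,e_1$. Every entry of $u_2-u_1$ is at least $1/\sqrt n-1/(n+\sqrt n)>0$. $\square$

By the last part of Theorem 3, `OSNR-EC` with the Householder basis has unbounded regret and tracking ratios, even if it omits only one column. The same losses have $\mu=\tau/n$ without the constraint. Thus [1, Corollary 2] must be read with the constant of the reduced problem.

For fixed $\rho\in(0,1)$ and growing $n$, the best orthonormal basis has $p=n^{-\Theta(\log(1/\rho))}$, whereas $\pi_\tau\to\rho^2$. Sampling from the non-orthogonal basis $\{e_i-e_n\}_{i<n}$ gives $p=\tau(\tau-1)/(d(d-1))$, which has the optimal limit.

### 5.2 Online linearized optimal power flow

Consider a connected network with $N$ buses, unit susceptances, and a generator at every bus. Each injection and each line flow carries a quadratic cost. This is a quadratic counterpart of the line-penalized problem in [1]. With $Z$ the line-bus incidence matrix, the feasible directions of the injections and flows are

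$$x(\theta)=(Z^\top Z\theta,\ Z\theta),\qquad\theta\in\mathbb R^N,$$

so $d=N-1$.

For a radial network, $\mathcal K$ is the cycle space of the tree together with a ground node joined to every bus. Its circuits are the transfers between two buses. Keeping only the injections maps $\mathcal K$ isomorphically onto $\mathbf 1^\perp$, and maps these circuits to those of Section 5.1. Hence $\pi_\tau=\tau(\tau+1)/(N(N-1))$. A meshed network can be far worse.

**Theorem 6.** Consider this model on the $m\times m$ grid, with $m\ge5$ and $N=m^2$. Then

$$\pi_\tau\le\Delta:=\exp\Big(-\frac{d-\tau-8m}{35}\Big).$$

Moreover, for every sketch law $\mathbb D$ and every $\kappa\ge1$, some diagonal $H$ with entries in $\{1,\kappa\}$ satisfies

$$\mu_{\rm NR}(H,\mathbb D)\le\Delta+\big(1458\,N^4/\kappa\big)^2 .$$

*Proof.* Suppose that a set $U$ of buses and its complement are both nonempty and connected. Then $x(\mathbf 1_U)$ is a circuit, because zero flow inside both parts forces $\theta$ to be constant on each.

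*A random circuit.* Group the rows into strips $\{1,2\},\{3,4\},\dots$; the last strip may be a single row. Let $U_0$ consist of column $1$ and the odd-numbered strips, excluding column $m$. Call a bus *inner* if both its coordinates lie in $\{3,\dots,m-2\}$. Call a set $X$ of inner buses *admissible* if no two of them are adjacent horizontally, vertically, or diagonally.

For admissible $X$, both $U=U_0\triangle X$ and its complement are connected. Indeed, a two-row strip loses at most one bus from any two consecutive columns. It therefore stays connected and attached to its side column. A single-row strip loses no bus. Each bus of $X$ joins the adjacent strip through a vertical neighbour that is not in $X$.

Draw $X$ uniformly among the admissible sets, and let $c$ be the unit circuit proportional to $x(\mathbf 1_U)$. For every set $J$ of inner buses,

$$\mathbb P(X\cap J=\emptyset)\le(34/35)^{|J|}. \tag{7}$$

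To see this, condition on $X$ avoiding a set $J'$, and take an inner bus $v\notin J'$. Empty the $3\times3$ block centred at $v$, and then insert $v$. This map preserves admissibility and the avoidance of $J'$. It is at most $35$-to-one: the block has at most $16$, $16$, and $2$ admissible patterns without the centre that use zero, one, and two side midpoints, and one pattern with the centre. So $v\in X$ has conditional probability at least $1/35$, and (7) follows by induction.

*A fixed sketch rarely comes close.* Fix $\mathcal S\subseteq\mathcal K$ of dimension at most $\tau$. The space $\Theta=\{\theta:x(\theta)\in\mathcal S\}$ contains the constants and has codimension $r\ge d-\tau$. Write $\Theta=\ker Y$ with $Y\in\mathbb R^{r\times N}$. Multiply $Y$ by the inverse of an $r\times r$ submatrix of largest absolute determinant. By Cramer's rule, $Y$ then contains an identity submatrix and has all its entries in $[-1,1]$.

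Let $J$ be the set of inner buses that index columns of this identity, so that $|J|\ge d-\tau-8m$. Two distinct admissible sets that agree outside $J$ give $\|Y(\mathbf 1_U-\mathbf 1_{U'})\|_\infty=1$. Thus $X\mapsto X\setminus J$ is injective on the event

$$\mathcal E=\{\|Y\mathbf 1_U\|_\infty<1/2\}.$$

Its images are admissible and avoid $J$, so (7) gives $\mathbb P(\mathcal E)\le\Delta$. Since $c\in\mathcal S$ implies $\mathcal E$, we obtain $\pi_\tau\le\Delta$.

*Finite curvature.* Since $\|Z\|^2\le8$, every $\phi\in\mathbb R^N$ satisfies $\|x(\phi)\|\le9\sqrt N\|\phi\|_\infty$. Along a simple path, $\phi$ changes by at most $\sqrt N$ times the norm of the flows on that path.

Suppose that $\mathcal E$ fails, and let $\theta\in\Theta$. Shift $\theta$ by a constant so that $\phi=\mathbf 1_U-\theta$ vanishes at some bus. Then $\|\phi\|_1\ge\|Y\phi\|_\infty\ge1/2$, so $\|x(\phi)\|\ge1/(2N^{3/2})$. Dividing by $\|x(\mathbf 1_U)\|\le9\sqrt N$ gives $\operatorname{dist}(c,\mathcal S)\ge1/(18N^2)$.

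Next, let $x(\theta)\perp c$ be a unit vector whose norm outside $\operatorname{supp}c$ is $\sigma_c$. Using paths inside $U$ and inside its complement, we find $\theta'$, constant on each part, with $\|\theta-\theta'\|_\infty\le\sqrt N\sigma_c$. Since $x(\theta')\in\mathbb Rc$, we have $1\le\|x(\theta-\theta')\|\le9N\sigma_c$.

Lemma 2 now gives $\|Q_{\mathcal S}c\|\le1458N^4/\kappa$ for $H=H_{c,\kappa}$ whenever $\mathcal E$ fails. By averaging, some fixed $X$ has $\mathbb P_{S\sim\mathbb D}(\mathcal E)\le\Delta$. Its circuit proves the claim. $\square$

At any fixed $\rho<1$, Theorems 3 and 6 give a regret ratio of $e^{\Omega(N)}$ for every oblivious-sketch algorithm.

The second bound describes moderate curvature ratios. If $I\preceq H\preceq\kappa I$ and $S\sim\mathbb D_M$, then $\|Q_{\mathcal S}\delta\|\ge\|S^\top H\delta\|/\kappa$, so `OSNR-EC` always has $\mu_{\rm NR}\ge\rho/\kappa^2$. On the grid, no sketch law improves this worst-case rate of (NR) by more than a polynomial factor in $N$ until $\kappa$ is exponential in $N$.

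## 6 Conclusion

For separable quadratic losses, the worst-case cost of oblivious sketching under equality constraints is set by how well a random subspace covers the circuits of the constraint matrix. With a constant Hessian and feasible set, and with access only to sketched gradients, the minimax regret ratio is $\Theta(\pi_\tau^{-2})$. We computed $\pi_\tau$ for constraints in general position and for radial networks, and showed that it is exponentially small on square grids at fixed sketch percentages.

For the Newton-Raphson step, and for the Euclidean tracking error, our upper and lower bounds differ by a factor of order $d\chi^2$. The upper bounds are proved only for quadratic losses. It also remains open whether sketches adapted to past observations can approach the rate $\tau/d$ of volume sampling at a cost well below that of a Newton solve.
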